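# The Price of Convexity in Qini Maximization: A Sharp Bound in Terms of the Outcome AUC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betlei, Diemert and Amini write the Qini coefficient as a weighted sum of two AUCs and train uplift models by relaxing each AUC with a surrogate loss. We ask how the result depends on the predictability of the outcome itself. Let $A$ be the larger of the two arms' best achievable AUCs for predicting the binary outcome. For every nonnegative, differentiable, convex surrogate with negative slope at zero, we prove that any minimizer of the population objective over all scorers attains at least the fraction $(1-A)/A$ of the best achievable Qini coefficient. This constant is exact for each such surrogate and each $A\in(1/2,1]$. Thus the worst case is the same for all these losses, and it deteriorates as the outcome becomes easier to predict. Under a smoothness condition, the guarantee extends to approximate minimizers.

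## Outline

1. Problem formulation
2. Current methods
3. Proposed contributions
4. Numerical illustration
5. Conclusion

Full proofs follow the conclusion.

## 1. Problem formulation

### Uplift

Consider a randomized trial with features $X$, a binary outcome $Y$, and a binary treatment $T$ independent of $X$. Put
$$p(x)=P(Y=1\mid X=x,T=1),\qquad q(x)=P(Y=1\mid X=x,T=0),\qquad u=p-q .$$
We assume that $\bar y_T=\mathbb E p$ and $\bar y_C=\mathbb E q$ lie in $(0,1)$. Set $\lambda_g=\bar y_g(1-\bar y_g)$ for $g\in\{T,C\}$, and $\Lambda=\lambda_T+\lambda_C$.

A *scorer* is a measurable real function of $X$. A prime denotes evaluation at an independent copy $X'$. Derivatives of the loss are written $\dot s$.

### Qini coefficient [1, 3]

Let $AUC_T(f)$ be the AUC of $f$ in the treated arm. Let $AUC_C(f)$ be its AUC in the control arm after the labels are reverted. Ties count one half. The population form of the decomposition in [1] is
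$$Q(f)=\frac{\lambda_T(2AUC_T(f)-1)+\lambda_C(2AUC_C(f)-1)}{\Lambda}=\mathbb E\big[w\operatorname{sgn}(f-f')\big],$$
where
$$w=\frac{p(1-p')+(1-q)q'}{\Lambda},\qquad \mathbb E w=1 .$$
Write $Q^*=\sup_f Q(f)$. The ratio $Q(f)/Q^*$ does not depend on how the Qini coefficient is normalized.

### Convex Q maximization [1]

Call a surrogate $s:\mathbb R\to[0,\infty)$ *admissible* if it is convex and differentiable with $\dot s(0)<0$. Up to a constant factor, the population objective of [1] is
$$L(f)=\mathbb E\big[w\,s(f-f')\big].$$
Both losses tested in [1] are admissible: $s_{log}(t)=\log_2(1+e^{-t})$ and $s_{poly}(t)=(1-t)_+^3$. So are the exponential and squared losses. A *minimizer* will always mean a minimizer of $L$ over all scorers.

### The question

The objective $Q$ is built from two ordinary outcome-ranking problems. Their difficulty is measured by
$$A_T=\sup_f AUC_T(f),\qquad A_C=\sup_f AUC_C(f),\qquad A=\max(A_T,A_C).$$
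One might expect easy problems, with $A$ near 1, to favor the method. **What fraction of $Q^*$ does convex Q maximization guarantee, as a function of $A$?**

## 2. Current methods

### Maximizing two AUCs [1, 2, 4]

- Kuusisto et al. [4] optimize a combination of the two arms' AUCs with a support vector machine.
- Betlei et al. [1, 2] use differentiable surrogates and prove generalization bounds.
- Those bounds compare a scorer's population performance with its performance on the sample. They do not compare it with $Q^*$.

### Consistent losses [5, 6, 7]

- For a single AUC, convex, differentiable, nonincreasing surrogates with negative slope at zero are consistent (Gao and Zhou [6]).
- In a balanced trial, the reverted label [5] has class probability $(1+u)/2$. Consistent methods for that label therefore rank by uplift.
- Arno et al. [7] construct a different pairwise objective whose population optima follow the treatment effect.

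### Inconsistent losses [8–12]

- Convex pairwise losses can be inconsistent for general preference data and for multilabel ranking [8, 9, 10]. Inconsistency alone says nothing about the size of the loss.
- Struminsky et al. [11] give guarantees for an inconsistent quadratic surrogate in structured prediction.
- Lukasik et al. [12] identify the Bayes-optimal scorer for a weighted sum of exact AUCs.
- **Difference with our work:** we determine the exact multiplicative loss caused by the convex relaxation. To our knowledge, no multiplicative guarantee has been published for this objective.

### Gini indices of mixtures [13]

Zagier proved that the Gini index of a population is at least the population-weighted average of the indices of its parts. This gives the special case of Proposition 2 below in which the scorer takes two values, and it suggested our constant. The general case needs a different argument.

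## 3. Proposed contributions

- **A guarantee for every admissible surrogate**
- **A matching construction for every admissible surrogate**

### How the outcome level enters

Let $b=p+q-1$. This describes the level of the outcome, while $u$ describes the effect of the treatment.

**Proposition 1.** *For every scorer $f$,*
$$Q(f)=\frac1{2\Lambda}\mathbb E\big[(u-u')\operatorname{sgn}(f-f')\big],\qquad L(f)=\frac1{2\Lambda}\mathbb E\Big[\big((1+u)(1-u')-bb'\big)s(f-f')\Big].$$
*In particular, $Q^*=Q(u)$.*

*Proof.* Substituting $p=(1+b+u)/2$ and $q=(1+b-u)/2$ gives $2\Lambda w=(1+u)(1-u')-bb'$. For the first formula, symmetrize in $X$ and $X'$. ∎

Without the term $bb'$, the objective would be the pairwise risk of the reverted label in a balanced trial. That term cancels from $Q$. It also contributes only a constant to $L$ when $s(t)+s(-t)$ is constant, as for the sigmoid. No admissible surrogate has this property.

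### Guarantee for Q

**Theorem 1.** *Let $s$ be admissible, and consider any trial as in Section 1.*

*(a) Every minimizer $f$ satisfies*
$$Q(f)\ \ge\ \frac{1-A}{A}\,Q^* .$$

*(b) Suppose also that, for some $\kappa\ge1$,*
$$s(t+h)\le s(t)+\dot s(t)h+\kappa(1+s(t))h^2\qquad(t\in\mathbb R,\ |h|\le1).\tag{1}$$
*Then every scorer with $L(f)<\infty$ satisfies*
$$Q(f)\ \ge\ \frac{1-A}{A}\,Q^*-\frac{8}{|\dot s(0)|}\sqrt{\kappa\,(1+L(f))\,\big(L(f)-\inf L\big)} .$$

Condition (1) holds with $\kappa=1$ for $s_{log}$ and with $\kappa=6$ for $s_{poly}$. Part (b) does not require a minimizer to exist. The infimum is over all scorers, so for a restricted model the excess risk includes its approximation error.

The main step is an inequality that involves no surrogate. For probability measures $\mu,\nu,m$ and a scorer $\sigma$, define the best AUC and the centered rank by
$$A(\mu,\nu)=\sup_\sigma\iint\tfrac12\big(1+\operatorname{sgn}(\sigma(x)-\sigma(y))\big)\,\mu(dx)\nu(dy),$$
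$$r^m_\sigma(x)=\tfrac12\int\operatorname{sgn}(\sigma(x)-\sigma(y))\,m(dy).$$
Replacing $\sigma$ by $-\sigma$ shows that $A(\mu,\nu)=A(\nu,\mu)$.

**Proposition 2.** *Let $m$ be a convex combination of $\mu$ and $\nu$. For a scorer $f$ and a threshold $\theta\ge0$, put*
$$F(h)=\iint \mathbb 1\{f(x)-f(y)>\theta\}\,\big(h(x)-h(y)\big)\,\mu(dx)\nu(dy).$$
*Then every scorer $\sigma$ satisfies*
$$A(\mu,\nu)\,F(r^m_f)\ \ge\ \big(1-A(\mu,\nu)\big)\,F(r^m_\sigma).$$

At a minimizer of $L$, the covariance of $u$ with any bounded $h$ is a nonnegative mixture of such functionals $F(h)$. This is why the shape of $s$ drops out of Theorem 1(a).

### Sharpness

Nearly extremal trials can be found close to any finite trial with no treatment effect and rates in $(0,1)$.

**Theorem 2.** *Let $s$ be admissible. Fix a distribution on finitely many cells, with baseline outcome rates in $(0,1)$. Let $\bar y$ be the mean rate, let $A_0$ be the best AUC for this outcome, and put $G=(1-\bar y)(2A_0-1)$.*

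*For every $\delta>0$, there is a trial with the following properties.*

- *It adds one cell of mass at most $\delta$ and rescales the other masses.*
- *On the original cells, $p$ and $q$ are within $\delta$ of the baseline.*
- *Both $A_T$ and $A_C$ are within $\delta$ of $A_0$, and $Q^*>0$.*
- *It has a minimizer $f$ with*
$$\frac{Q(f)}{Q^*}\le\frac{1-G}{1+G}+\delta .$$

*If $s$ is strictly convex near zero, as $s_{log}$ and $s_{poly}$ are, this minimizer can be taken to be unique up to an additive constant.*

**Corollary (exact price of convexity).** *For every admissible $s$ and every $a\in(1/2,1]$,*
$$\inf\frac{Q(f)}{Q^*}=\frac{1-a}{a},$$
*where the infimum is over all trials with $A\le a$ and $Q^*>0$, and over their minimizers $f$.*

**Application.** Tuning the shape of an admissible surrogate cannot improve this worst case. When $A<1$, a minimizer also bounds the unknown optimum: $Q^*\le \frac{A}{1-A}Q(f)$.

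**Several labels.** The proof of Theorem 1 treats the arms separately. It therefore applies to any nonnegative combination $\sum_j c_j(AUC_j-\frac12)$ for nonconstant binary labels on a common population, as in [12]. In that case $A$ is the largest of their best AUCs.

## 4. Numerical illustration

We ran no experiments. Table 1 evaluates the two theorems at the positive class ratios of the benchmarks in [1]. The worst-case ratio at each outcome rate lies between the guarantee and the corresponding construction, in the limit $\delta\to0$.

| Best outcome AUC | 0.60 | 0.70 | 0.80 | 0.90 | 0.95 |
|---|---|---|---|---|---|
| Guarantee (Theorem 1) | .667 | .429 | .250 | .111 | .053 |
| Construction, $\bar y=.04794$ (Criteo rate) | .680 | .448 | .273 | .135 | .077 |
| Construction, $\bar y=.12883$ (Hillstrom rate) | .703 | .483 | .313 | .179 | .121 |

**Table 1:** Bounds on the worst-case value of $Q(f)/Q^*$.

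The constructed trials have weak uplift. The table makes no claim about the ratio attained on the benchmark datasets themselves.

## 5. Conclusion

- Every admissible surrogate guarantees the fraction $(1-A)/A$ of the best Qini coefficient at its population minimizers.
- For each such surrogate the constant is exact, and it is approached with rare outcomes and weak uplift.
- Future work: close the remaining gap at a fixed outcome rate, and treat nondifferentiable losses such as the hinge, which our theorems do not cover.

## Proofs

### A. Proof of Proposition 2

#### Reductions

The inequality is linear in $m$, so it suffices to treat $m=\nu$ and $m=\mu$. The second case follows from the first by exchanging $\mu$ with $\nu$ and negating $f$ and $\sigma$. So let $m=\nu$.

All quantities are continuous in total variation. Replacing $\nu$ by $(1-\epsilon)\nu+\epsilon\mu$ and letting $\epsilon\to0$, we may assume that $\mu$ has a density $\ell$ with respect to $\nu$.

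Attach an independent uniform variable $\xi$ to each point, and order the points lexicographically by $(f,\xi)$. Under $\nu\otimes\mathrm{Leb}$, ties in this order have measure zero. We write $|\cdot|$ for the measure of a set of points, pairs or triples. The position $R(x)=|\{y:y<x\}|$ is uniform on $[0,1]$, and its average over $\xi$ is $\frac12+r^\nu_f$.

Draw an *edge* $x\to y$ when $f(x)-f(y)>\theta$. Edges have two properties:

- **(E1)** If $x\to y$, then $y<x$.
- **(E2)** If $x\to y$, $\tilde x\ge x$ and $\tilde y\le y$, then $\tilde x\to\tilde y$.

A *chain* is a triple $y<v<x$ with $x\to y$. By (E2), the two ends of an edge together with almost any third point form a chain once they are sorted. For a set $H$, put
$$K(H)=|\{(x,y):x\in H,\ y\notin H,\ x\to y\}| .$$

#### A counting lemma

**Lemma 1.** *Partition an initial segment of the order into sets $E$ and $N$ of measures $e,n>0$. Let $\mathcal C$ be the measure of the chains in this segment. For any jointly measurable family of sets $H_z\subseteq E\cap\{y:y<z\}$, indexed by $z\in N$,*
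$$\int_N K(H_z)\,dz\ \le\ \frac{2en}{(e+n)^2}\,\mathcal C .$$

*Proof.* The integral is the measure of the triples $(y,x,z)$ with $z\in N$, $x\in H_z$, $y\notin H_z$ and $x\to y$. Each such triple is a chain with $y<x<z$. Split this measure as $M_E+M_N$, according to whether $y\in E$ or $y\in N$.

Classify chains by their memberships from bottom to top. For example, $[EEN]$ is the measure of the chains whose two lower points lie in $E$ and whose top point lies in $N$. Split $[NEN]=[NEN]^++[NEN]^-$, where $+$ means that the middle point belongs to $H_z$ for the top point $z$. We prove six bounds.

1. $M_E\le[EEN]$. This is immediate from the definition.

2. $M_N\le[NEN]^+$. This is also immediate.

3. $\frac en M_E\le2[EEE]$. Fix $z$. Take an edge from $H_z$ to $E\setminus H_z$ and add a third point of $E$. A triple has at most two pairs with exactly one end in $H_z$, so each chain arises at most twice. Hence $e$ times the measure of these edges is at most $2[EEE]$. Integrate over $z\in N$.

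4. $\frac ne M_N\le2[NNN]$. Fix $x\in E$. Each pair $y,z\in N$ counted in $M_N$ is an edge $z\to y$ with $y<x<z$. Add a third point of $N$. A triple has at most two pairs that straddle $x$, so $n$ times the measure of these pairs is at most $2[NNN]$. Integrate over $x\in E$.

5. $\frac ne M_E\le[NEN]^-+2[ENN]$. Let $\mathcal D$ be the set of edges $z\to y$ with $z\in N$ and $y\in E\setminus H_z$. Then $M_E\le e|\mathcal D|$. Add a third point of $N$ to an edge of $\mathcal D$. If it lies below $y$, we obtain a chain counted in $[NEN]^-$, and each arises at most once. Otherwise we obtain an $ENN$ chain, and each arises at most twice. This bounds $n|\mathcal D|$ as required.

6. $\frac en M_N\le[ENE]+2[NEE]$. Let $\mathcal D$ now be the set of all edges from $E$ to $N$. Then $M_N\le n|\mathcal D|$. Adding a third point of $E$ produces each $ENE$ chain at most once and each $NEE$ chain at most twice.

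Add twice the first two bounds to the other four. Each class of chains appears with coefficient at most 2, so
$$\Big(\frac en+2+\frac ne\Big)(M_E+M_N)\le2\,\mathcal C .\qquad∎$$

#### An inequality for sets

For a measurable set $E$, define
$$O(x)=|\{y:x\to y\}|,\qquad I(y)=|\{x\in E:x\to y\}|,\qquad d=O\,\mathbb 1_E-I .$$
The function $O$ is nondecreasing with $O\le R$, and $I$ is nonincreasing. Put
$$V(E)=\iint_{y<z}\big(d(z)-d(y)\big)\,dy\,dz,\qquad W(E)=\iint_{y<z}\big(d(y)-d(z)\big)_+\,dy\,dz .$$
For every bounded $h$,
$$\int d\cdot h=\iint_{x\in E,\ x\to y}\big(h(x)-h(y)\big)\,dx\,dy .\tag{2}$$
We have $V(E)=\int d\cdot(2R-1)$, and the targets of each $x$ form an initial segment. So (2) gives
$$V(E)=2\iint_{x\in E,\ x\to y}\big(R(x)-R(y)\big)\,dx\,dy=\int_E O\,(2R-O).\tag{3}$$
Thus $V(E)$ is twice the measure of the chains whose top point lies in $E$.

**Lemma 2.** *For each $\gamma\in(0,1]$ there is a constant $c\ge0$ such that every measurable set $E$, of measure $e$, satisfies*
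$$(1-\gamma)V(E)-\gamma W(E)\ \ge\ c\,e\,(e-\gamma).$$

*Proof.* Let $V_t=V(\{R<t\})$, and take $c=V_\gamma/\gamma^2$. The case $e=0$ is trivial, so assume $e>0$. Let $N$ be the complement of $E$, and let $n(x)$ be the measure of the part of $N$ below $x$.

*Step 1: an upper bound on $W$.* The function $d$ is nondecreasing on $E$. Also, $d(y)\le d(z)$ whenever $y\in N$ and $y<z$. So only pairs with $y\in E$ and $z\in N$ contribute to $W$. For $z\in N$, let
$$H_z=\{y\in E:\ y<z,\ d(y)>d(z)\}.$$
This is an upper segment of $E\cap\{y:y<z\}$.

For $y\in H_z$, the difference $I(y)-I(z)$ is the measure of the points of $E$ that have an edge to $y$ but none to $z$. By (E1), no point of $H_z$ has an edge to $z$. Therefore
$$\int_{H_z}\big(d(y)-d(z)\big)\,dy\le\int_{H_z}\Big(O(y)-|\{x\in H_z:x\to y\}|\Big)\,dy=K(H_z),$$
and hence
$$W(E)\le\int_NK(H_z)\,dz.\tag{4}$$

*Step 2: a lower bound on $V$.* Fix $z\in N$, and write $H=H_z$. Let $k_z(x)=|\{y\notin H:x\to y\}|$, so that $K(H)=\int_Hk_z$. We claim that
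$$V(E)\ \ge\ \int_{H}k_z(x)\,\big(e+n(x)\big)\,dx.\tag{5}$$

For $x\in H$, write $R(x)=i(x)+j(x)$, where $i$ and $j$ measure the points below $x$ inside and outside $H$, respectively. Since $k_z\le O\le R$ and $k_z\le j$,
$$O(2R-O)\ge k_z(2R-k_z)\ge k_z(2i+j).$$
Both $k_z$ and $i$ are nondecreasing, and $2i$ has mean $|H|$ on $H$. Chebyshev's integral inequality gives $\int_H2ik_z\ge|H|\,K(H)$.

Next, every $x\in E$ above $z$ satisfies
$$O(x)\big(2R(x)-O(x)\big)\ge O(x)R(x)\ge O(x)\,|H|\ge K(H).$$
Let $e_+$ be the measure of these points. By (3),
$$V(E)\ge\int_Hk_z(x)\big(|H|+j(x)+e_+\big)\,dx .$$
Because $H$ is an upper segment, $|H|+j(x)+e_+=e+n(x)$. This proves (5).

*Step 3: the case $e\ge\gamma$.* By (5), $K(H_z)\le V(E)/e$. So (4) gives $W(E)\le(1-e)V(E)/e$, and
$$(1-\gamma)V(E)-\gamma W(E)\ge\frac{e-\gamma}{e}\,V(E).$$
It remains to show that $V(E)\ge ce^2$.

The expression $O(2-O/R)$ is nondecreasing in $R$, and it is nondecreasing in $O$ for $O\le R$. It is therefore nondecreasing along the order. This has two consequences. First, the integrand in (3) is nondecreasing, so $V(E)\ge V_e$. Second, $2V_t/t^2$ is the $R$-weighted average of this expression over $\{R<t\}$, so it is nondecreasing in $t$. Hence $V(E)\ge V_e\ge ce^2$.

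*Step 4: the case $e<\gamma$.* Let $N_1=\{z\in N:n(z)<\gamma-e\}$ and $N_2=N\setminus N_1$. Their measures are $\gamma-e$ and $1-\gamma$.

The set $N_1$ lies in the initial segment $\{R<\gamma\}$. Its complement in that segment has measure $e$ and contains every point of $E$ lying below a point of $N_1$. The chains of the segment have measure $V_\gamma/2$. Lemma 1 therefore gives
$$\int_{N_1}K(\tilde H_v)\,dv\le c\,e\,(\gamma-e)\tag{6}$$
for every jointly measurable family $\tilde H_v\subseteq E\cap\{y:y<v\}$.

Fix $z\in N_2$. The part of $N_1$ above $x$ has measure $(\gamma-e-n(x))_+$. By (5) and Fubini's theorem,
$$\gamma K(H_z)-V(E)\le\int_{H_z}k_z(x)\big(\gamma-e-n(x)\big)_+\,dx=\int_{N_1}K\big(H_z\cap\{y:y<v\}\big)\,dv .$$
The last equality uses the fact that edges point downward. By (6), this quantity is at most $ce(\gamma-e)$. Now use (4), and apply (6) once more with $\tilde H_v=H_v$:
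$$\gamma W(E)-(1-\gamma)V(E)\le\gamma\int_{N_1}K(H_z)\,dz+\int_{N_2}\big(\gamma K(H_z)-V(E)\big)\,dz\le c\,e\,(\gamma-e).\qquad∎$$

#### Completing the proof

Let $E_t=\{\ell>t\}$ and $e_t=|E_t|$. Then $\int_0^\infty e_t\,dt=1$. Choose
$$\gamma=\int_0^\infty e_t^2\,dt=\iint\min(\ell(x),\ell(y))\,\nu(dx)\nu(dy)\in(0,1].$$
The AUC is maximized by $\sigma=\ell$, so
$$A(\mu,\nu)=\frac12+\frac14\iint|\ell(x)-\ell(y)|\,\nu(dx)\nu(dy)=1-\frac\gamma2 .$$

For any set $E$ and any scorer $\sigma$,
$$2\int d\cdot r^\nu_\sigma=\iint_{y<z}\big(d(z)-d(y)\big)\operatorname{sgn}\big(\sigma(z)-\sigma(y)\big)\,dy\,dz\le V(E)+2W(E).$$
Since $\ell=\int_0^\infty\mathbb 1_{E_t}\,dt$, equations (2) and (3) give
$$2F(r^\nu_f)=\int_0^\infty V(E_t)\,dt,\qquad 2F(r^\nu_\sigma)\le\int_0^\infty\big(V(E_t)+2W(E_t)\big)\,dt .$$
The constant in Lemma 2 does not depend on the set. Consequently
$$(2-\gamma)F(r^\nu_f)-\gamma F(r^\nu_\sigma)\ge\int_0^\infty\big((1-\gamma)V(E_t)-\gamma W(E_t)\big)\,dt\ge c\int_0^\infty e_t(e_t-\gamma)\,dt=0 .$$
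Dividing by 2 proves Proposition 2. ∎

### B. Proof of Theorem 1

Write $\Delta=f-f'$, $\rho=(1-A)/A$ and $g=\dot s/\dot s(0)$. The function $g$ is continuous and nonincreasing, with $g(0)=1$. Ranks $r_\sigma$ are taken under the law of $X$.

Suppose for now that $w|\dot s(\Delta)|$ is integrable. For bounded $h$, define
$$D(h)=\mathbb E\big[w\,\dot s(\Delta)(h-h')\big],\qquad B(h)=\mathbb E\big[w\,(1-g(\Delta))(h-h')\big].$$
Direct expansion gives $\mathbb E[w(h-h')]=\operatorname{Cov}(u,h)/\Lambda$. Therefore
$$\frac{\operatorname{Cov}(u,h)}{\Lambda}=B(h)-\frac{D(h)}{|\dot s(0)|}.\tag{7}$$

*Decomposing $B$.* Split the expectation according to the sign of $\Delta$, and exchange $X$ with $X'$ on $\{\Delta<0\}$. On the resulting event $\{\Delta>0\}$, the difference $h-h'$ carries the weight
$$w(X,X')\big(1-g(\Delta)\big)+w(X',X)\big(g(-\Delta)-1\big).$$
Both $1-g(t)$ and $g(-t)-1$ are continuous and nondecreasing on $[0,\infty)$, and both vanish at zero. Each is therefore a nonnegative mixture of the functions $\mathbb 1\{t>\theta\}$ with $\theta\ge0$.

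It follows that $B$ is a nonnegative mixture of functionals $F$ as in Proposition 2. In each of them, $\mu$ and $\nu$ are the feature laws of the responders and non-responders of one arm, in one order or the other. Thus $A(\mu,\nu)\le A$. By randomization, the law of $X$ is a convex combination of $\mu$ and $\nu$.

Since $F(r_f)\ge0$, Proposition 2 gives $F(r_f)\ge\rho F(r_u)$ for each of these functionals. Hence $B(r_f-\rho r_u)\ge0$. Proposition 1 says that $Q(\sigma)=2\operatorname{Cov}(u,r_\sigma)/\Lambda$. So (7) yields
$$Q(f)-\rho Q^*\ \ge\ -\frac{2\,D(r_f-\rho r_u)}{|\dot s(0)|}.\tag{8}$$

*Part (a).* Let $f$ be a minimizer, so that $L(f)\le s(0)$. For bounded $h$, compare $f$ with $(1-t)f+th$. As $t\downarrow0$, the difference quotients of the integrand decrease. They are bounded above by the integrable function $w(s(h-h')-s(\Delta))$. Monotone convergence gives
$$\mathbb E\big[w\,\dot s(\Delta)(h-h'-\Delta)\big]\ge0 .$$
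Take $h=0$. Since $\dot s(t)t\ge s(t)-s(0)\ge-s(0)$, the function $w\,\dot s(\Delta)\Delta$ is integrable. So is $w|\dot s(\Delta)|$, because $\dot s$ is bounded on $[-1,1]$.

Now replace $h$ by $Mh$ and let $M\to\pm\infty$. This gives $D(h)=0$ for every bounded $h$, and (8) proves (a).

*Part (b).* Taking $h=\pm1$ in (1) and using $s\ge0$ gives $|\dot s|\le(1+\kappa)(1+s)$. So the required integrability holds.

Let $h=r_f-\rho r_u$ and $\varepsilon=L(f)-\inf L$. Then $|h-h'|\le2$. For $0<t\le1/2$, condition (1) gives
$$L(f)-\varepsilon\le L(f-th)\le L(f)-tD(h)+4\kappa t^2(1+L(f)).$$
Choose $t=\frac12\sqrt{\varepsilon/(\kappa(1+L(f)))}$, which is at most $1/2$. If $\varepsilon=0$, let $t\downarrow0$ instead. We obtain $D(h)\le4\sqrt{\kappa(1+L(f))\varepsilon}$, and (8) proves (b). ∎

### C. Proof of Theorem 2 and the Corollary

We choose the scorer first, and then find control rates that make it a minimizer.

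*Cells.* Label the cells so that their baseline rates satisfy $p_1\ge\dots\ge p_m$, and let $\pi_i$ be their masses. Put
$$\Phi=\sum_{i>j\ge1}\pi_i\pi_j|p_i-p_j| .$$
Ranking by the rates maximizes the AUC, so
$$2A_0-1=\frac{\Phi}{\bar y(1-\bar y)},\qquad G=\frac{\Phi}{\bar y}.\tag{9}$$

Fix a small $\eta\in(0,1/2)$. Add a cell 0 with mass $\tilde\pi_0=\eta$ and rate $p_0=\eta$, and set $\tilde\pi_i=(1-\eta)\pi_i$ for $i\ge1$. The numbers $p_i$ will be the treated rates. Below, $O(\cdot)$ refers to $\epsilon\to0$ with $\eta$ fixed.

*Scores.* With $g$ as in Section B, the function $\varphi(t)=g(-t)-g(t)$ is continuous and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$. It is not identically zero, since otherwise $s$ would be affine with negative slope.

For small $\epsilon>0$, choose $\theta>0$ with $\varphi(\theta)=\epsilon$. Then choose $\tau\in(0,\epsilon)$ so that $\varphi(m\tau)\le\epsilon^2$ and $\varphi(\theta+m\tau)\le\epsilon+\epsilon^2$. Set
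$$f_0=0,\qquad f_i=\theta+i\tau\quad(i\ge1).$$
Among the original cells, higher baseline rates thus receive lower scores.

*Control rates.* For $q\in[0,1]^{m+1}$, let $\omega_{ij}=p_i(1-p_j)+(1-q_i)q_j$, and define
$$J_{ij}=\omega_{ij}\big(1-g(f_i-f_j)\big)+\omega_{ji}\big(g(f_j-f_i)-1\big),\qquad v_i(q)=\sum_j\tilde\pi_jJ_{ij}.$$
The matrix $J$ is antisymmetric, and $|J_{ij}|\le2\varphi(|f_i-f_j|)=O(\epsilon)$ uniformly in $q$. For small $\epsilon$, the continuous map $q\mapsto p-v(q)$ therefore sends the cube into itself. Take a fixed point, by Brouwer's theorem, as the vector of control rates.

Then $u=v$, and antisymmetry gives $\sum_i\tilde\pi_iu_i=0$. Hence
$$\Lambda B(h)=\sum_i\tilde\pi_iv_ih_i=\operatorname{Cov}(u,h)\quad\text{for every }h.$$
By (7), $D$ vanishes, so $f$ minimizes the convex function $L$.

If $s$ is strictly convex near zero, then $\theta\to0$ as $\epsilon\to0$. All score differences then lie in the region of strict convexity, and all $\omega_{ij}$ are positive. The minimizer is therefore unique up to a constant.

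*The ratio.* Since $q=p+O(\epsilon)$, both $\omega_{i0}$ and $\omega_{0i}$ equal $\beta_i+O(\epsilon)$, where $\beta_i=\eta+(1-2\eta)p_i$. Thus $J_{i0}=\epsilon\beta_i+O(\epsilon^2)$ for $i\ge1$, while $J_{ij}=O(\epsilon^2)$ for $i,j\ge1$. With $\bar\beta=\sum_{i\ge1}\pi_i\beta_i$, it follows that
$$u_i/\epsilon\to\eta\beta_i\quad(i\ge1),\qquad u_0/\epsilon\to-(1-\eta)\bar\beta .$$

By Proposition 1,
$$\Lambda Q(f)=\sum_{i>j\ge0}\tilde\pi_i\tilde\pi_j(u_i-u_j),\qquad \Lambda Q^*=\sum_{i>j\ge0}\tilde\pi_i\tilde\pi_j|u_i-u_j| .$$
After division by $\epsilon$, the pairs involving cell 0 contribute $\eta(1-\eta)\bar\beta$ to both sums in the limit. The other pairs contribute $-\eta(1-\eta)^2(1-2\eta)\Phi$ to the first sum and the opposite amount to the second. So $Q^*>0$ for small $\epsilon$, and
$$\lim_{\epsilon\to0}\frac{Q(f)}{Q^*}=\frac{\bar\beta-(1-\eta)(1-2\eta)\Phi}{\bar\beta+(1-\eta)(1-2\eta)\Phi}.$$
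As $\eta\to0$, this tends to $(\bar y-\Phi)/(\bar y+\Phi)=(1-G)/(1+G)$. The formula for the best AUC in (9) is continuous in the masses and rates, so $A_T$ and $A_C$ tend to $A_0$. Choosing $\eta$ small, and then $\epsilon$ small, proves Theorem 2. ∎

*The Corollary.* Theorem 1(a) gives the lower bound. For the upper bound, fix $0<\Gamma<2a-1$. Take two cells with masses $1-\Gamma$ and $\Gamma$, and with rates $t$ and $t^2$.

As $t\to0$, equation (9) shows that $G\to\Gamma$ and $2A_0-1\to\Gamma$. For small $t$ and $\delta$, Theorem 2 therefore gives trials with $A\le a$ and with ratio at most $(1-\Gamma)/(1+\Gamma)+o(1)$. Letting $\Gamma\uparrow2a-1$ gives $(1-a)/a$. ∎
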